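# The Identifier Cost of Accurate Constrained Decoding in Generative Retrieval

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative retrieval (GR) model built for a complete corpus is transferred to a smaller corpus by masking the document identifiers (docIDs) that are absent. Wu et al. showed that masking distorts the relevance distribution even for a Bayes-optimal model, assuming one docID per document. We drop that assumption, keep the decoder, and ask how many docIDs a document needs before the distortion becomes small.

We answer this for a fixed query with an arbitrary relevance distribution on $n$ documents. (i) If the error must be small on *every* downstream corpus, the cost of a document is governed by the ratio of its relevance to a low quantile of the distribution. Our lower bound holds for all models. For short docIDs over a small vocabulary, our construction matches it document by document, up to logarithmic factors and a small change in the error tolerance. The total cost is $\Theta(n\log n)$ for uniform relevance, $\tilde\Theta(n^{2-1/\alpha})$ for a Zipf law of exponent $\alpha>1$, and $\tilde\Theta(n^2)$ in the worst case. (ii) If the corpus is *sampled* independently, $O(n)$ docIDs give any fixed expected error, however concentrated the distribution is. We also show that no assignment of short docIDs over a small vocabulary can serve all queries.

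## 1 Introduction

A GR system answers a query by generating a docID one token at a time [2, 3]. At each step it removes the tokens that lead to no document of the current corpus and renormalizes the rest. The corpus can therefore be changed without retraining.

**The error of constrained decoding.** Wu et al. [1] isolated the price of this convenience. They take a model that knows the true relevance distribution on a complete corpus and restrict it to a random subset. A mask reveals whether a branch is empty, but not how much relevance remains in it, so the decoder misses the conditional distribution. Their lower bound on the error can be a constant even for uniform relevance, and it grows with a measure of concentration.

**Redundant identifiers.** Their analysis assumes a bijection between documents and docIDs. If a document sits in several branches, the errors of these branches may average out. This suggests our question: *how many docIDs must each document have so that one model, under ordinary masking, is accurate on all downstream corpora?*

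**Main findings.** (i) **Arbitrary corpora:** Given a document $d$, collect the least relevant documents until their total relevance reaches a small fraction of that of $d$. Divide the relevance of $d$ by that of the last document collected. Section 4.1 shows that this *tail ratio* essentially determines the number of docIDs that $d$ needs. (ii) **Sampled corpora:** Section 4.2 shows that in the sampling model of [1], a constant average number of docIDs per document always suffices.

**Contributions.** (i) We prove lower bounds that hold for every docID assignment and every choice of token probabilities. (ii) We give one construction, with binary docIDs of logarithmic length, that yields both upper bounds. (iii) We compute the cost for standard relevance profiles and show that the Simpson index does not determine it.

## 2 Related work

**Generative retrieval.** Several systems give a document many identifiers, such as substrings [4] or multiple views [5]. Hou et al. [6] prepend a latent token, which replicates the decoding tree and weakens the coupling between nearby items. These works do not study how many identifiers remove the error caused by masking.

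**Constrained decoding.** The bias of local renormalization is known for grammars [7] and finite sets [1, 8]. The remedies in [7, 8] change the sampler and use repeated generations. We keep a single masked pass and change the docIDs.

**Choice models.** Masked decoding resembles choice in a preference tree [9], and its target is a multinomial logit model. Chierichetti et al. [10] approximate any random utility model on all subsets by a mixture of $O(n)$ rankings, at fixed error. Writing each ranking as a tree gives $O(n^2)$ docIDs, the best general bound that we know how to derive from earlier work. We show that this is nearly optimal for some relevance distributions, and find the near-optimal cost for each of the others.

**Hashing.** For uniform relevance, exact decoding on all subsets amounts to min-wise independence [11]. Giving an item many random addresses is the virtual-node method of consistent hashing [12, 13], and assignment by longest prefix appears in Kademlia [14]. With addresses allotted in proportion to relevance $P$, this method uses at least $1/\min_d P(d)$ of them. Our construction borrows virtual nodes and sampling by exponential clocks [15]. Its new ingredient is a way to join hash trees of very different resolutions in one shallow tree. Our logarithmic lower bound adapts the random-subset argument used for dispersers [16].

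## 3 Preliminaries

**Relevance and corpora.** As in [1], we fix one query. The complete corpus $\mathcal D$ has $n\ge2$ documents and a strictly positive relevance distribution $P$. A downstream corpus is a nonempty set $S\subseteq\mathcal D$, with ground truth $P_S=P(\cdot\mid S)$.

**Schemes.** An *assignment* is a rooted tree of depth at most $m$, with at most $k$ children per node, whose leaves are labeled by documents. The leaves are the docIDs, and document $d$ has $c(d)\ge1$ of them. A *model* puts a strictly positive distribution on the children of each internal node. A *scheme* is an assignment together with a model. It may depend on $P$, but not on $S$.

**Constrained decoding.** A node is *valid* if some leaf below it has a label in $S$. The decoder starts at the root and repeatedly samples a valid child with the renormalized model probabilities. Let $Q_S$ be the law of the label it reaches, and put
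$$\operatorname{err}(S)=d_{\mathsf{TV}}(P_S,Q_S)=\max_{A\subseteq S}\big(P_S(A)-Q_S(A)\big).$$
A scheme is *$\varepsilon$-accurate* if $\operatorname{err}(S)\le\varepsilon$ for all $S$. Taking $S=\mathcal D$ shows that such a scheme is within $\varepsilon$ of Bayes-optimal. Appendix C treats KL divergence.

**Tail ratio.** For $z,\delta\in(0,1]$ define
$$M(d)=\sum_{y:\,P(y)\le P(d)}P(y),\qquad t(z)=\min\{P(y):M(y)\ge z\},\qquad \phi_\delta(d)=\frac{P(d)}{t(\delta P(d))}.$$
Lay the documents along $(0,1]$ in increasing order of relevance, giving $d$ an interval of length $P(d)$. Then $t=P(d)$ on the interval of $d$. It follows that
$$P\{y:P(y)<t(z)\}\le z,\qquad \int_0^1\frac{dz}{t(z)}=n,\qquad 1\le\phi_\delta(d)\le \frac n\delta. \tag{1}$$

*Table 1: Glossary.*

| Symbol | Description |
|---|---|
| $n,\ k,\ m$ | number of documents, vocabulary size, maximum docID length |
| $P_S,\ Q_S$ | true and decoded distributions on corpus $S$ |
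| $c(d)$ | number of docIDs of document $d$ |
| $t,\ \phi_\delta$ | relevance quantile and tail ratio |

## 4 Theoretical analysis

This section presents the bounds and the ideas behind them. Formal statements and proofs are in the appendices.

### 4.1 The cost of serving every corpus

**A lower bound for each document.** For $\varepsilon\le1/200$, every $\varepsilon$-accurate scheme satisfies
$$c(d)\ \ge\ \frac{2\varepsilon}{mk}\,\phi_{20\varepsilon}(d)\qquad\text{for all }d \tag{2}$$
(Theorem A.2). To see why, take a corpus consisting of $d$ and many weakly relevant documents. Deleting half of the weak documents should roughly halve their total probability. But a branch that holds several of them usually stays valid, and the decoder enters it as before. Many weak documents must therefore sit alone in branches that leave a path to $d$. Each docID of $d$ supplies at most $mk$ such branches.

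**A matching construction.** For $\delta=\Theta(\varepsilon/\log^2(1/\varepsilon))$, there is an $\varepsilon$-accurate scheme with $k=2$, $m=O(\log(n/\varepsilon))$ and
$$c(d)\ \le\ O_\varepsilon(\log n)\,\phi_\delta(d)\qquad\text{for all }d \tag{3}$$
(Theorem B.3). By (2), it gives each document at most $O_\varepsilon(m'k'\log n)$ times as many docIDs as any $(\delta/20)$-accurate scheme with length $m'$ and vocabulary size $k'$.

The construction imitates a race in which $d$ arrives at rate $P(d)$. The first arrival from $S$ has law $P_S$. Weak documents can be left out early in the race. Strong documents can be left out late, because they would probably have won already if they were present. We divide the race into zones and give each zone just enough random addresses to resolve its weakest participant. The zones are then interleaved so that, for every corpus, the decoder meets them almost on schedule.

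**The logarithm is necessary.** For uniform relevance, $\phi_\delta\equiv1$. Even then, every $1/4$-accurate scheme has at least
$$\frac n6\Big(\log_2\frac n{mk}-8\Big) \tag{4}$$
docIDs (Theorem A.3). This matches (3) up to a constant factor at fixed error.

### 4.2 The cost of serving sampled corpora

Suppose, as in [1], that each document enters $S$ independently with probability $p$. For every $P$ there is a random scheme, independent of $p$, with
$$\sum_d c(d)=O_\varepsilon(n),\qquad \mathbb E[\operatorname{err}(S)\mid S\ne\emptyset]\le\varepsilon \tag{5}$$
(Theorem B.4). In a sampled corpus, a strong document usually faces its peers as well as the tail, so the tail can join the race later. This replaces $t(\delta P(d))$ in the tail ratio by $t(\delta' M(d))$, with $\delta'=\mathrm{poly}(\varepsilon)$. By the integral identity in (1), the new ratios sum to at most $n/\delta'$.

### 4.3 Dependence on the query

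Our assignments depend on $P$. A finite set of queries can be served by placing their schemes below a common routing prefix, at the sum of their costs. Some dependence on the queries is unavoidable. If one assignment admits a $1/8$-accurate model for every $P$, then $mk\ge n/280$, regardless of the number of docIDs (Theorem A.4). The decoder's budget of token scores is then comparable to a scan of the complete corpus.

## 5 Concentration and redundancy

Table 2 evaluates the bounds on synthetic relevance distributions. The entries are proved in Corollary C.2.

*Table 2: Minimum total number of docIDs at a small fixed error. Here $k\ge2$, $m\ge C_\varepsilon\log n$ and $mk\le\operatorname{polylog}n$. The symbol $\tilde\Theta$ hides powers of $\log n$.*

| Relevance scores | Every corpus | Sampled corpus |
|---|---|---|
| Uniform | $\Theta(n\log n)$ | $\Theta(n)$ |
| Zipf $i^{-\alpha}$, $0<\alpha\le1$ | $\tilde\Theta(n)$ | $\Theta(n)$ |
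| Zipf $i^{-\alpha}$, $\alpha>1$ | $\tilde\Theta(n^{2-1/\alpha})$ | $\Theta(n)$ |
| Geometric $\rho^i$, $0<\rho<1$ | $\tilde\Theta(n)$ | $\Theta(n)$ |
| $h\le n/2$ scores equal to $W\in[1,n]$, the rest equal to $1$ | $\tilde\Theta(n+hW)$ | $\Theta(n)$ |

**Amplification has a polynomial price.** Wu et al. discuss sharpening the scores to help beam search. Raising the scores $1/i$ to a power $\alpha>1$ increases the average cost per document from polylogarithmic to about $n^{1-1/\alpha}$. The total is still polynomially smaller than both baselines of Section 2, which cost about $n^2$ and $n^\alpha$.

**The Simpson index does not determine the cost.** A branchwise average of the Simpson index drives the error bound in [1]. For the scores $i^{-2}$ and $(3/7)^i$, the index $\sum_dP(d)^2$ has the same limit $2/5$, yet the costs are $\tilde\Theta(n^{3/2})$ and $\tilde\Theta(n)$. The expensive case is a long tail whose members are negligible individually but competitive together.

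## 6 Limitations

The bounds (2) and (3) differ by a factor $O_\varepsilon(mk\log n)$ and use different values of $\delta$. We do not determine the best dependence on a large vocabulary. Some dependence is necessary, since $k=n$ permits exact one-token decoding. The powers of $1/\varepsilon$ in the upper bounds are large and not optimized.

The upper bounds concern a known relevance distribution and unrestricted token probabilities. We do not address learning these probabilities or beam search, and we report no experiments.

## 7 Conclusion

Redundant docIDs can make the error of constrained decoding arbitrarily small. For a fixed query and error, sampled corpora require only constant average redundancy. Arbitrary corpora require redundancy governed by the tail ratio, which ranges from logarithmic to nearly linear in $n$. A natural next question is which structured families of queries can share their docIDs.

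# Appendix

## A Lower bounds

**Lemma A.1 (Decoding as a random order).** *Let each internal node independently rank its children by sampling without replacement from the model. Order the leaves lexicographically by these rankings. For every $S$, the first label in this order that belongs to $S$ has law $Q_S$.*

*Proof.* At each node, the first valid child in the ranking is distributed according to the renormalized probabilities. Following first valid children from the root leads to the first leaf with a label in $S$. ∎

The order does not depend on $S$, and the leaves of any subtree are consecutive in it.

**Theorem A.2 (Cost of one document).** *If $0<\varepsilon\le1/200$, every $\varepsilon$-accurate scheme satisfies (2).*

*Proof.* Put $\delta=20\varepsilon\le1/10$ and $\phi=\phi_\delta(d)$. We must show that $c(d)\ge\delta\phi/(10mk)$. This is trivial unless $1/\phi<\delta/10$, which we now assume.

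Rescale relevance so that $d$ has weight $1$. The documents of weight at most $1/\phi$ have total weight at least $\delta$. Choose a set $Y$ of them with total weight $\mu\in[0.9\delta,\delta]$, and let $S=Y\cup\{d\}$.

Delete from the tree all root-to-leaf paths that end in $d$. At most $c(d)mk$ maximal subtrees remain, and we call them *side trees*. Let $Z$ consist of the documents of $Y$ that are the only member of $Y$ in some side tree. The weight $z$ of $Z$ is at most $c(d)mk/\phi$.

Keep each member of $Y$ independently with probability $1/2$ to get $Y'$, and let $S'=Y'\cup\{d\}$. Fix an order from Lemma A.1 in which the output on $S$ lies in $Y\setminus Z$. The output leaf lies in a side tree with at least two members of $Y$, and no leaf labeled in $S$ precedes this side tree. With probability at least $3/4$ the side tree meets $Y'$, and then the output on $S'$ lies in $Y'$. Hence
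$$\frac34\Big(\frac{\mu-z}{1+\mu}-\varepsilon\Big)\le\frac34\,Q_S(Y\setminus Z)\le\mathbb E\,Q_{S'}(Y')\le\mathbb E\,P_{S'}(Y')+\varepsilon\le\frac\mu2+\varepsilon .$$
Since $\varepsilon\le\mu/18$ and $\mu\le0.1$,
$$\mu-z\le1.1\Big(\frac23+\frac7{54}\Big)\mu<0.88\mu.$$
Therefore $c(d)mk/\phi\ge z>0.12\mu>\delta/10$. ∎

**Theorem A.3 (Uniform relevance).** *Let $P$ be uniform. A $1/4$-accurate scheme with $rn$ docIDs satisfies $n/(mk)\le2^{6r+8}$.*

*Proof.* The claim is immediate if $r>n/8$, so assume $r\le n/8$. Call a node *big* if it has more than $n/(8r)$ leaves. The root is big, no leaf is big, and each level has at most $8r^2$ big nodes. The maximal subtrees without a big node partition the leaves into $J\le8mkr^2$ *blocks*.

At least $n/2$ documents have at most $2r$ docIDs. Each of them shares a block with at most $n/4$ documents, itself included. So at least $n^2/8$ ordered pairs of them share no block.

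Color the blocks red or blue independently and uniformly. Let $X$ be the set of documents whose docIDs are all red, and $Y$ the set whose docIDs are all blue. Then $\mathbb E|X||Y|\ge2^{-4r}n^2/8$. Fix a coloring with $|X|,|Y|\ge2^{-4r}n/8$.

Choose $X_0\subseteq X$ of size at most $J$ that meets every block met by $X$. Choose $Y_0\subseteq Y$ in the same way. The corpora $X\cup Y_0$ and $X_0\cup Y$ have the same valid blocks. On either corpus, the output lies in $X$ exactly when the first valid block is red. Its probability of lying in $X$ is therefore the same on both.

If $|X|,|Y|\ge4J$, the true probabilities of $X$ on these corpora are at least $4/5$ and at most $1/5$, which contradicts $1/4$-accuracy. Hence $2^{-4r}n/8<32mkr^2$. Now use $r^2\le2^{2r}$. ∎

**Theorem A.4 (No universal assignment).** *Suppose that one assignment admits a $1/8$-accurate model for every $P$ proportional to a vector in $\{1,3\}^{\mathcal D}$. Then $mk\ge n/280$.*

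*Proof.* Let $\mathcal U$ be the family of label sets of initial segments of the leaves, over all possible rankings in Lemma A.1. It includes $\emptyset$ and $\mathcal D$. A nonempty initial segment is determined by its last leaf and by the earlier siblings at each step of the path to that leaf. Thus $|\mathcal U|\le1+k^m2^{m(k-1)}\le4^{mk}$.

Given signs $\chi\in\{\pm1\}^{\mathcal D}$, let $d$ have score $2+\chi_d$, and put $\Delta(U)=\sum_{d\in U}\chi_d-\sum_{d\notin U}\chi_d$. We claim that some $U\in\mathcal U$ has $\Delta(U)\ge n/10$.

If $|\sum_d\chi_d|\ge n/10$, take $\emptyset$ or $\mathcal D$. Otherwise there are at least $n^2/5$ pairs of opposite sign. Order the documents by their first leaves, using the accurate model for these scores, and let $U_i\in\mathcal U$ consist of the first $i$ documents. Accuracy on two-document corpora shows that the positive member of each such pair comes first with probability at least $5/8$. Therefore
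$$\mathbb E\sum_{i=1}^{n-1}\Delta(U_i)=\mathbb E\sum_{x\text{ before }y}(\chi_x-\chi_y)\ge\frac{n^2}{10},$$
which proves the claim.

For fixed $U$ and uniformly random signs, Hoeffding's inequality gives $\Pr[\Delta(U)\ge n/10]\le e^{-n/200}$. So $4^{mk}e^{-n/200}\ge1$. ∎

## B Upper bounds

We use three standard facts.

- A sum of $K$ independent variables in $[0,1/K]$ deviates from its mean by more than $x$ with probability at most $2e^{-2Kx^2}$.
- A Poisson variable of mean at most $\lambda$ exceeds $2\lambda$ with probability at most $e^{-\lambda/3}$.
- Every positive probability vector $(p_i)$ has an order-preserving binary prefix code with lengths at most $\log_2(1/p_i)+2$ [17].

### B.1 The construction

The parameters are $\eta\in(0,1/10]$, $\Lambda\ge2$, and a nonincreasing function $g:(0,\infty)\to(0,1]$. The value $g(\tau)$ is the amount of tail relevance that may be omitted at time $\tau$ of the race. Put $L=\ln(1/\eta)$. Let $R$ and $B$ be the least powers of two with
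$$R\ge\Lambda L/\eta^2,\qquad B\ge1+8L/\eta.$$

**Zones.** Fix $i_{\max}$ with $2^{i_{\max}}\ge L/\min_dP(d)$. For $0\le i\le i_{\max}$, let $v(i)$ be the least power of $B$ that is at least
$$\max\{2^i,\ 1/t(g(2^{i+1}))\}.$$
This sequence is nondecreasing. Let $v_1<v_2<\cdots$ be its distinct values, one for each *zone*. Let $\tau_j$ be the largest $2^i$ with $v(i)=v_j$, and put $\tau_0=1/2$. Then $v_{j+1}\ge Bv_j$, the $\tau_j$ are increasing powers of two, and
$$\max\Big\{\tau_j,\frac1{t(g(2\tau_j))}\Big\}\le v_j\le B\max\Big\{2\tau_{j-1},\frac1{t(g(4\tau_{j-1}))}\Big\}. \tag{6}$$

**Points.** Document $d$ is *active* in zone $j$ if $1/v_j\le P(d)<L/\tau_{j-1}$. For each active pair, place an independent Poisson process of intensity $Rv_jP(d)$ on $\{j\}\times[0,1)$ and label its points $d$. The points will be the docIDs. Their second coordinates, the *addresses*, are almost surely distinct.

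Apply (6) to the last zone in which $d$ is active and sum the geometric series over earlier zones. The expected number of points labeled $d$ is at most
$$\lambda(d):=2RB\max\Big\{2L,\ \frac{P(d)}{t(g(4L/P(d)))}\Big\}. \tag{7}$$
Write $\bar N=\sum_d\lambda(d)$.

**Order.** Put $\omega_j=\tau_j/(Rv_j)$, a power of two smaller than $1$. We recursively form *boxes* $J\times I$, where $J$ is an interval of zones and $I$ is a dyadic interval. The *width* of the box is $|I|$. The first box consists of all zones over $[0,1)$. Each box is processed in two steps.

1. Cut it between zones $j,j+1\in J$ whenever $\omega_j=|I|$. Rank the resulting *pieces* with lower zones first.
2. Halve the interval of each piece to obtain two new boxes. Rank these by an independent fair coin.

The coins are independent of the points and define a total order on them.

**Scheme.** Discard empty boxes and pieces, and make each box with a single point a leaf. Encode the choice of a piece within a box by an order-preserving binary code, with probabilities proportional to the numbers of points. Add a root whose first child is this tree, if it is nonempty, and whose second child is a balanced one-to-one tree on $\mathcal D$.

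The *strict decoder* follows the coins at halving nodes and prefers the earlier child elsewhere, always subject to validity. It outputs the label of the first point labeled in $S$, if there is one. To obtain a positive model, give the later child probability $\eta/m$ at each binary node that is not a halving node, where $m$ is the depth. By coupling, this changes each output law by at most $\eta$.

**Lemma B.1 (Size and length).** *With probability at least $1-2\eta$, the scheme has at most $2\bar N+n$ docIDs and depth $O(\log(\bar N/\eta))$.*

*Proof.* The number $N$ of points exceeds $2\bar N$ with probability at most $e^{-\bar N/3}\le\eta$. Let $h=\lceil\log_2(\bar N^2/\eta)\rceil$. The expected number of pairs of addresses in a common dyadic interval of width $2^{-h}$ is at most $\eta$. If there is no such pair, each path passes through at most $h$ halvings. A box together with the next halving costs at most $\log_2(N_{\rm box}/N_{\rm piece})+3$ tokens, where the counts refer to points. The logarithms along a path sum to at most $\log_2N$. Finally, the one-to-one tree has depth $\lceil\log_2 n\rceil$, and $n\le\bar N$. ∎

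### B.2 Accuracy

Let $O_\tau=\{d:P(d)<t(g(\tau))\}$. By (1), $P(O_\tau)\le g(\tau)$. Define
$$b(S)=\int_0^\infty P(S\cap O_\tau)\,e^{-\tau P(S)}\,d\tau .$$

**Lemma B.2 (The decoder follows the race).** *The inequality $\operatorname{err}(S)\le b(S)+10\eta$ holds for a given $S$ with probability at least $1-12e^{-\Lambda}$. It holds for all $S$ simultaneously with probability at least $1-48n^2e^{-\Lambda}$.*

*Proof.* Call a point labeled in $S$ an *$S$-point*. Put $u=P(S)$, and let $T$ be the power of two in $[L/u,2L/u)$. Let $j^*$ be the first zone with $\tau_{j^*}\ge T$. For $j\le j^*$ put
$$\ell_j=\min\{\tau_j,T\},\qquad S_j=\{d\in S:P(d)\ge1/v_j\},\qquad \sigma_j=2Lv_j/T.$$
The $\ell_j$ are distinct powers of two, and the largest is $T$. Since $\tau_{j-1}\le T/2<L/u$, the members of $S$ active in zone $j$ are exactly those of $S_j$. Also
$$|S_j|\le v_jP(S_j)\le\sigma_j. \tag{8}$$

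*Step 1: the beginning of the order.* Among the boxes of width $w$ that contain zone $j$, let $I_j(w)$ be the interval of the earliest. It depends only on the coins and is uniform among the dyadic intervals of width $w$. For $j\le j^*$ define the *main cell*
$$C_j=\{j\}\times I_j\big(\ell_j/(Rv_j)\big).$$

Zones $i,\dots,j$ share their boxes of width $w$ exactly when $w\ge\max_{i\le l<j}\omega_l$. In that case $I_i(w)=\dots=I_j(w)$, and the box over this interval precedes the rest of these zones. This has two consequences.

(a) *$C_i$ precedes the rest of zone $i$ and every zone $j>i$.* The first assertion is the definition of $C_i$. For the second, take $w=\max_{i\le l<j}\omega_l$. The width of $C_i$ is at most $\omega_i\le w$, so $C_i$ lies in the earliest shared box of width $w$. That box is cut between $i$ and $j$. Hence $C_i$ precedes zone $j$ both inside and outside the box.

(b) *Let $\rho_i=\max_{i\le l\le j^*}\ell_l/(Rv_l)$. The part of zone $i$ outside $I_i(\rho_i)$ follows all main cells.* Indeed, zones $i,\dots,j^*$ share their boxes of width $\rho_i$, and the earliest of these contains $C_i,\dots,C_{j^*}$. The remaining main cells are covered by (a).

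Thus the main cells occur in the order $C_1,\dots,C_{j^*}$. Any other point that precedes part of a main cell lies in one of the *stray regions* $(\{i\}\times I_i(\rho_i))\setminus C_i$. The $i$-th region has width $\xi_i\le\sum_{i<l\le j^*}\ell_l/(Rv_l)$, so
$$\sum_{i\le j^*}Rv_i\xi_i\le\sum_{l\le j^*}\ell_l\sum_{i<l}B^{i-l}\le\frac{2T}{B-1}. \tag{9}$$
A given point of zone $i$ is stray with probability $\xi_i$ over the coins.

*Step 2: concentration within a zone.* Fix the points. For $A\subseteq S$, let $W_j(A)$ be the probability over the coins that $C_1,\dots,C_{j-1}$ contain no $S$-point and that $C_j$ has a first $S$-point with label in $A$. Put $s_j=1-\sum_{i\le j}W_i(S)$ and
$$\pi_j(A)=\big(1-e^{-\ell_jP(S_j)}\big)P(A\mid S_j),\qquad e_j=W_j-s_{j-1}\pi_j.$$
If $S_j$ is empty, we set $\pi_j=0$, and then $e_j=0$.

Now condition only on the points of the earlier zones. For each fixed outcome of the coins, the number of $S$-points in $C_j$ is Poisson with mean $\ell_jP(S_j)$. Their labels have law $P(\cdot\mid S_j)$ and are independent of their addresses. Hence $e_j(A)$ has conditional mean zero.

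Split $W_j(A)$ according to the $K=Rv_j/\ell_j$ possible positions of $C_j$. Each term lies in $[0,1/K]$. The terms depend on disjoint parts of zone $j$, so they are conditionally independent. Therefore
$$\Pr\Big[|e_j(A)|>\eta\sqrt{\ell_j/T}\Big]\le2e^{-2R\eta^2v_j/T}\le2e^{-\Lambda\sigma_j}.$$

Call zone $j\le j^*$ *bad* if this deviation occurs for some $A\subseteq S_j$, or if the zone has more than $2R\sigma_j$ $S$-points. By (8) and $R\ge3\Lambda$,
$$\Pr[\text{zone }j\text{ is bad}]\le3\cdot2^{|S_j|}e^{-\Lambda\sigma_j}. \tag{10}$$
A zone with empty $S_j$ is never bad.

*Step 3: union bounds.* For fixed $T$, the values $\sigma_j$ that are at least $1$ differ from each other by at least $1$. For a given $S$, (8) and (10) therefore bound the probability of a bad zone by $3\sum_{s\ge1}(2e^{-\Lambda})^s\le12e^{-\Lambda}$.

For the simultaneous statement, we may assume $2ne^{-\Lambda}\le1/2$, since otherwise it is vacuous. The event in (10) depends on $S$ only through $(j,T,S_j)$, because $S_j$ determines all $S_i$ with $i<j$. A nonempty $S_j$ contains the most relevant document of $S$. It thus determines $u$ within a factor $n$, which leaves at most $\log_2n+2\le2n$ values of $T$. Fix the set, of size $s$, and fix $T$. The sum of (10) over the zones with $\sigma_j\ge s$ is at most $6\cdot2^se^{-\Lambda s}$. The total probability is at most
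$$12n\sum_{s\ge1}(2ne^{-\Lambda})^s\le48n^2e^{-\Lambda}.$$

*Step 4: comparison with the race.* Assume that no zone is bad for $S$. By (9), the probability over the coins that some $S$-point is stray is at most
$$\sum_i2R\sigma_i\xi_i\le\frac{8L}{B-1}\le\eta .$$
Step 1 and the coupling with the strict decoder then give
$$Q_S(A)\ge\sum_{j\le j^*}W_j(A)-2\eta. \tag{11}$$

Define subprobability measures by $\mu_{j^*+1}=0$ and $\mu_j=\pi_j+(1-\pi_j(S))\mu_{j+1}$. The measures $F_j=\sum_{i\le j}W_i+s_j\mu_{j+1}$ satisfy
$$F_0=\mu_1,\qquad F_{j^*}=\sum_jW_j,\qquad F_j-F_{j-1}=e_j-e_j(S)\mu_{j+1}.$$
Consequently
$$\sum_jW_j(A)\ge\mu_1(A)-2\eta\sum_j\sqrt{\ell_j/T}\ge\mu_1(A)-7\eta. \tag{12}$$

Finally, run independent Poisson processes of rates $P(d)$, $d\in S$, on $[0,\infty)$. Mark consecutive segments of lengths $\ell_1,\dots,\ell_{j^*}$, starting at $0$. Keep an arrival if it lies in some segment $j$ and has its label in $S_j$. The first kept arrival has a label in $A$ with probability $\mu_1(A)$, while the label of the first arrival overall has law $P_S$.

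The first arrival falls after the last segment with probability at most $e^{-uT}\le\eta$. If it falls at time $\tau$ in segment $j$ and is not kept, then $\tau\le2\tau_j$, and by (6) its label $d$ satisfies
$$P(d)<1/v_j\le t(g(2\tau_j))\le t(g(\tau)).$$
So $d\in O_\tau$, and this case has probability at most $b(S)$. Hence $\mu_1(A)\ge P_S(A)-\eta-b(S)$. Together with (11) and (12), this proves the lemma. ∎

### B.3 Choice of parameters

**Theorem B.3 (Every corpus).** *Let $0<\varepsilon\le1/2$ and $\delta=\varepsilon/(80\ln^2(20/\varepsilon))$. Every $P$ has an $\varepsilon$-accurate binary scheme of depth $O(\log(n/\varepsilon))$ with*
$$c(d)=O\big(\varepsilon^{-3}\log^3(1/\varepsilon)\,\log n\big)\,\phi_\delta(d)\qquad\text{for all }d.$$
*The implied constants are absolute.*

*Proof.* Take $\eta=\varepsilon/20$, $\Lambda=\ln(500n^2)$ and $g(\tau)=\min\{1,a/\tau\}$, where $a=\eta/L$. For every $S$, the substitution $z=\tau P(S)$ gives
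$$b(S)\le\int_0^\infty\min\{1,a/z\}\,e^{-z}\,dz\le a\big(2+\ln(1/a)\big)\le3\eta .$$
By Lemma B.2, the scheme is $\varepsilon$-accurate with probability at least $0.9$.

We have $g(4L/P(d))=\delta P(d)$. So (7) gives $\lambda(d)=O(\Lambda L^3\eta^{-3})\,\phi_\delta(d)$, and (1) shows that $\bar N$ is polynomial in $n/\varepsilon$. Since $\lambda(d)\ge3\Lambda$, the probability that some $d$ has more than $2\lambda(d)$ points is at most $ne^{-\Lambda}<0.1$. Lemma B.1 fails with probability at most $0.1$. Some outcome therefore has all the required properties. ∎

**Theorem B.4 (Sampled corpora).** *Let $0<\varepsilon\le1/2$. For every $P$ there is a distribution over binary schemes, each with $O(\varepsilon^{-9}n)$ docIDs and depth $O(\log(n/\varepsilon))$, with the following property. For every $p\in(0,1]$, if $S$ contains each document independently with probability $p$ and is independent of the scheme, then $\mathbb E[\operatorname{err}(S)\mid S\ne\emptyset]\le\varepsilon$. In particular, for each $p$ some fixed scheme attains this bound.*

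*Proof.* Take $\eta=\varepsilon/20$, $\Lambda=\ln(12/\eta)$ and
$$g(\tau)=\eta\sum_dP(d)e^{-\tau P(d)}.$$
Let $f(\tau)=\mathbb E\,e^{-\tau P(S)}$. By independence,
$$\mathbb E\big[\mathbb I[d\in S]\,e^{-\tau P(S)}\big]=\frac{p\,e^{-\tau P(d)}}{1-p+p\,e^{-\tau P(d)}}\,f(\tau).$$
This lies between $p\,e^{-\tau P(d)}f(\tau)$ and $p\,f(\tau)$. Using first the upper estimate and then the lower one,
$$\mathbb E\,b(S)\le\int_0^\infty p\,g(\tau)f(\tau)\,d\tau\le\eta\int_0^\infty\mathbb E\big[P(S)e^{-\tau P(S)}\big]d\tau=\eta\Pr[S\ne\emptyset].$$

For the size, note that $g(4L/P(d))\ge\eta e^{-4L}M(d)=\eta^5M(d)$. In the layout of Section 3, the interval of $d$ lies inside $(0,M(d)]$. Since $t$ is nondecreasing, (1) gives
$$\sum_d\frac{P(d)}{t(\eta^5M(d))}\le\int_0^1\frac{dz}{t(\eta^5z)}\le\frac n{\eta^5}.$$
Thus $\bar N=O(L^3\eta^{-8}n)=O(\varepsilon^{-9}n)$ by (7).

If the conclusion of Lemma B.1 fails, use a balanced one-to-one scheme instead. This adds at most $2\eta$ to the expected error. By Lemma B.2, the conditional expected error is at most $\eta+10\eta+12e^{-\Lambda}+2\eta=14\eta\le\varepsilon$. ∎

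## C KL divergence and examples

**Lemma C.1 (From total variation to KL).** *An $\varepsilon$-accurate scheme can be modified, using one more docID per document, so that for all $S$*
$$\mathsf{KL}[P_S\,\|\,Q_S]\le2\varepsilon\big(1+\ln(2n/\varepsilon)\big).$$

*Proof.* Add a root that chooses the old scheme with probability $1-\varepsilon$, and otherwise chooses a balanced binary one-to-one tree with fair coins. Both children are always valid. The new error is at most $2\varepsilon$, and $Q_S(d)\ge\varepsilon/(2n)$ for $d\in S$. For $x\ge y>0$ we have $x\ln(x/y)\le(x-y)(1+\ln(x/y))$. Sum this over the documents with $P_S(d)\ge Q_S(d)$. The other terms of the divergence are negative. ∎

**Corollary C.2 (Table 2).** *For fixed $\varepsilon\le1/200$, $\alpha$ and $\rho$, the entries of Table 2 hold. Up to powers of $\log n$, its every-corpus entries also hold for a sufficiently small fixed KL error.*

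*Proof.* The last column follows from Theorem B.4 and $c(d)\ge1$. The uniform entry follows from Theorems A.3 and B.3. For the rest, Theorems A.2 and B.3 reduce the claim to estimating $\Phi=\sum_d\phi_\delta(d)\ge n$ for $\delta\le1/10$.

*Zipf scores.* We have $\phi_\delta(i)=(j/i)^\alpha$, where $j$ is the largest index with $\sum_{l=j}^nl^{-\alpha}\ge\delta i^{-\alpha}$. If $\alpha\le1$, then $\Phi\le\sum_i(n/i)^\alpha=O(n\log n)$.

If $\alpha>1$, the tail sum is $O(j^{1-\alpha})$, and it is $\Omega(j^{1-\alpha})$ for $j\le n/2$. Hence $j\asymp\min\{n,i^{\alpha/(\alpha-1)}\}$, up to factors polynomial in $1/\delta$. With $i_0=n^{1-1/\alpha}$,
$$\Phi\asymp\sum_{i\le i_0}i^{\alpha/(\alpha-1)}+\sum_{i_0<i\le n}(n/i)^\alpha\asymp n\,i_0=n^{2-1/\alpha}.$$

*Geometric scores.* Here $M(d)\le P(d)/(1-\rho)$. So $t(z)\ge(1-\rho)z$ and $\phi_\delta\le1/((1-\rho)\delta)$.

*Two levels.* The documents of score $1$ have total score at least $n/2\ge\delta W$. The tail ratio of each document therefore equals its score, and $\Phi=hW+n-h$.

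For KL error, Pinsker's inequality transfers the lower bounds. For the upper bounds, apply Theorem B.3 and Lemma C.1 with $\varepsilon=\Theta(1/\log n)$. All the estimates above depend polynomially on $1/\delta$, so only powers of $\log n$ change. ∎
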